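# Nine Times Landauer: Exact Heat and Likelihood Limits for Diffusion Models Run as Maxwell's Demons

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the thermodynamic cost of a diffusion model that operates as a Maxwell's demon, measuring a Brownian state and pushing it without compressing it. With the demon's memory included, each nat of entropy removed releases at least nine units of $k_BT$ as heat, however slowly the device runs. A modified score-based sampler attains the constant nine. For data near a manifold, nine remains the exact high-resolution constant even when compressive forces of any fixed stiffness are allowed. We also derive a closed-form lower bound on the negative log-likelihood at every heat budget. For batch generation in a periodic box, this bound is exact for every data distribution of finite entropy. It follows from a new family of fluctuation inequalities for feedback control.

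## 1 Introduction

Score-based diffusion models turn noise into data by repeatedly reading a state and applying a corrective drift [1, 2]. This loop has been compared to Maxwell's demon [3, 4]. Kodama and Hinczewski [5] asked whether the comparison yields a performance limit for thermodynamic hardware. They proposed the following floor on the negative log-likelihood (NLL):
$$\mathrm{NLL}\ge \tfrac12(S_0+S_1)-\tfrac12\int\dot S_\theta\,dt .$$
Here $S_0$ and $S_1$ are the entropies of the data and the prior, and $\dot S_\theta$ is computed from the learned score. This rate is defined by analogy and omits the demon's memory. The inequality can also fail: for drift-less diffusion with data $\mathcal N(0,1)$, prior $\mathcal N(0,2)$ and $s_\theta=0$, it would require $\frac12\log2-\frac14\ge\frac14\log2$.

Landauer's principle charges one unit of heat per nat, and information thermodynamics extends it to feedback [6–9]. Transport bounds add a term that vanishes for slow driving [10–12], and feedback confinement can be reversible if the trap stiffens without limit [13]. Machta [14] found a sub-extensive cost of control that survives slow driving. Two recent works are closest to ours. Dechant et al. [15] prove a trade-off between information flow and force precision in stationary underdamped cooling, and deduce a minimum power. Leighton et al. [16] bound the information rate needed to hold a steady state, and point to time-dependent control and energetic cost as further problems.

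We solve the time-dependent problem for the total heat. Write $\Delta=S_1-S_0$. A demon with heat budget $0\le B\le9\Delta$ obeys
$$\mathrm{NLL}\;\ge\;\frac{S_0+S_1}{2}-\frac B2+\frac\Delta2\Big(1+\frac{B}{3\Delta}\Big)^{3/2},$$
and this bound cannot be improved. The right side reaches $S_0$ only at $B=9\Delta$. A limit depending on the data only through its entropy, as sought in [5], therefore exists, and it is much more restrictive than the second law.

## 2 Background

### 2.1 Score-Based Diffusion Models

The state lies in $\mathbb R^d$ or in a periodic box. We use drift-less forward diffusion and choose the clock so that $g^2=2$. The data density $p_0$ then evolves by $\partial_tp_t=\nabla^2p_t$. With score $s_t=\nabla\log p_t$ and entropy $S(p)=-\int p\log p$, de Bruijn's identity reads
$$\frac{d}{dt}S(p_t)=J_t:=\mathbb E\|s_t\|^2 .$$
For any speed $a>0$, the process
$$dx=(1+a)\,s_{t_1-a\tau}(x)\,d\tau+\sqrt2\,dw,\qquad x_0\sim p_{t_1},\tag{1}$$
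has marginals $p_{t_1-a\tau}$ [17]. The usual reverse process is $a=1$. Its Euler–Maruyama discretization reads the state, stores the network output, and applies that output as a spatially uniform force until the next reading.

### 2.2 Stochastic Thermodynamics

Heat is measured in units of $k_B$ times the bath temperature. A **demon** has update times $0=\tau_0<\dots<\tau_N=T$ and finite memory sets $\mathcal M_{-1},\dots,\mathcal M_N$. The first and last sets are singletons, so the memory starts and ends blank. The state starts from a prior $p_{\rm pr}$ of entropy $S_1$, and two operations alternate.

*Measurement and computation.* At time $\tau_k$ the memory jumps from $m_{k-1}$ to $m_k\in\mathcal M_k$ and releases heat $h_k$. Given the past, the law of $(m_k,h_k)$ depends measurably on $m_{k-1}$ and the current state $x$. We assume only that
$$\sum_{m}\mathbb E\big[e^{-h_k}\mathbf 1\{m_k=m'\}\mid m_{k-1}=m,\,x\big]\le1\qquad\text{for all }m',x.\tag{2}$$
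This is local detailed balance [6], summed over reversed transitions. For example, overwriting $b$ bits with heat $b\log2$ satisfies (2).

*Feedback.* Between updates,
$$dx=u(x,m_k,\tau)\,d\tau+\sqrt2\,dw,$$
where on each interval the force $u$ is smooth and uniformly Lipschitz in $x$.

The output $x_T$ has density $q$. With $\circ$ denoting the Stratonovich integral, the total heat is
$$Q=\int_0^Tu\circ dx+\sum_kh_k .$$
The demon has **stiffness at most $\kappa$** if $-\nabla\cdot u\le\kappa d$ everywhere. It is **incompressible** if $\nabla\cdot u=0$. An incompressible demon can lower entropy only by using information. A finite-precision Euler–Maruyama sampler driven by thermal noise is of this type, whatever its network and step sizes.

Our constructions use *resampling updates*. Given positive kernels $K_k(m|x)$, with $K_{-1}=K_N=1$, draw $m_k\sim K_k(\cdot|x)$ and set $h_k=\log K_k(m_k|x)-\log K_{k-1}(m_{k-1}|x)$. Then (2) holds with equality, and
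$$\sum_kh_k=\sum_{k<N}\big[\log K_k(m_k|x_{\tau_k})-\log K_k(m_k|x_{\tau_{k+1}})\big].\tag{3}$$

## 3 Main Results

### 3.1 Exact Limit on Negative Log-Likelihood

A limit on likelihood needs a budget for each run. Running an expensive generator with probability $\epsilon$ multiplies its mean heat by $\epsilon$ but adds at most $\log(1/\epsilon)$ to its NLL (compare [18]). We therefore credit only runs that stay within budget:
$$q_B(x)\,dx=\Pr(x_T\in dx,\ Q\le B),\qquad \mathrm{NLL}_B=-\int p_0\log q_B .$$
For $\Delta>0$, define
$$\Phi(\Delta,B)=\frac{\Delta-B}{2}+\frac\Delta2\Big(1+\frac B{3\Delta}\Big)^{3/2}\quad\text{for }0\le B\le9\Delta,$$
and $\Phi=0$ for $B>9\Delta$.

**Theorem 1.** *Let the prior be uniform on a periodic box. Let $p_0$ be any non-uniform density with finite entropy $S_0$, and let $\Delta=S_1-S_0$ and $B\ge0$.*

*(a) Every incompressible demon satisfies*
$$\boxed{\mathrm{NLL}_B\ \ge\ S_0+\Phi(\Delta,B).}\tag{4}$$

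*(b) For $n$ samples generated together, with target $p_0^{\otimes n}$, the infimum of $\frac1n\mathrm{NLL}_{nB}$ over incompressible demons converges to $S_0+\Phi(\Delta,B)$ as $n\to\infty$.*

*On $\mathbb R^d$ with a Gaussian prior, (a) holds with $\Delta$ replaced by $\Delta-d/2$ whenever this is positive.*

The lower bound comes from a fluctuation inequality that holds for arbitrary forces. Let $C=-\int_0^T\nabla\cdot u\,d\tau$ be the mechanical compression along a run.

**Theorem 2.** *Let the prior be bounded. Let $\alpha>0$, $0\le\beta\le2\alpha$ and $\theta=\alpha+\beta<\pi/2$. For every demon and every probability density $f$,*
$$\boxed{\mathbb E\Big[f(x_T)^{\sin^2\theta}\,e^{-Q\sin^2\alpha-C\sin^2\beta}\Big]\le\|p_{\rm pr}\|_{L^{1/\cos^2\theta}}.}\tag{5}$$

For an incompressible demon in a box, let $\Delta s=S_1+\log q(x_T)$ be the stochastic entropy removed. Taking $f=q$, $\beta=2\alpha$ and $\alpha\uparrow\pi/6$ gives $\mathbb E\,e^{\Delta s-Q/4}\le1$. The usual integral fluctuation theorem [6] has $Q$ in place of $Q/4$.

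Appendix B proves Theorems 2 and 1(a) by showing that a mixed norm of the heat-weighted density never increases. Differentiating a norm along a semigroup follows Gross [19]. Appendix C proves Theorem 1(b).

### 3.2 Entropy Rates and the Heat Cost of Maxwell's Demon

The factor nine also governs the mean heat. It persists for compressive forces once the entropy falls below that of the stiffest available harmonic trap,
$$S_\kappa=\tfrac d2\log(2\pi e/\kappa).$$

**Theorem 3.** *On $\mathbb R^d$, let the prior have finite entropy and second moment. Every demon of stiffness at most $0$ satisfies*
$$\boxed{\mathbb E\,Q\ \ge\ 9\,[S_1-S(q)].}\tag{6}$$
*Every demon of stiffness at most $\kappa>0$ satisfies*
$$\mathbb E\,Q\ \ge\ 9\,[S_1-S(q)]-8\,(S_1-S_\kappa)_+-2d .\tag{7}$$

Neither bound depends on the duration, the memory size or the number of updates. To see the mechanism, let $r$ be the rate of entropy removal and $J$ the Fisher information of the state. Appendix A shows that, for $\kappa=0$, the intrinsic entropy production rate obeys
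$$\dot S^i\ \ge\ \frac{r^2}{J}+4r+4J\ \ge\ 8r .$$
The term $r^2/J$ penalizes fast operation. The term $4J$ is the cost of holding the state against diffusion, and it penalizes slow operation. Adding Landauer's $r$ gives nine. The argument uses a splitting of Fisher information and a Cauchy–Schwarz step related to those of [15].

Let $Q_*(\kappa)$ be the infimum of $\liminf\mathbb E\,Q$ over sequences of demons of stiffness at most $\kappa$ whose outputs converge to $p_0$ in the Wasserstein distance $W_2$.

**Theorem 4.** *(a) If $p_0$ is any non-degenerate Gaussian and the prior is $p_{t_1}$, then $Q_*(0)=9\Delta$.*

*(b) Let $\nu$ be a probability measure with a positive continuous density on a smooth compact submanifold of $\mathbb R^d$, without boundary and of dimension $d'<d$. Let $p_0=\nu*\mathcal N(0,\sigma^2I)$, and fix the prior $\nu*\mathcal N(0,\sigma_1^2I)$. For every fixed $\kappa\ge0$,*
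$$\boxed{\lim_{\sigma\to0}\frac{Q_*(\kappa)}{S_1-S_0}=9.}\tag{8}$$
*In both cases, spatially uniform forces suffice.*

The optimal sampler, constructed in Appendix D, is (1) with $a=2$ and a deliberately noisy reading of the score. It applies $3/2$ times the usual drift for half the usual time.

## 4 Numerical Results

The values in this section are evaluations of the proved formulas; no simulation is involved. The table shows the unavoidable excess NLL as a fraction of $\Delta$.

| Budget $B/\Delta$ | 0 | 1 | 2 | 4 | 6 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| Second-law floor $(1-B/\Delta)_+$ | 1 | 0 | 0 | 0 | 0 | 0 | 0 |
| Exact floor $\Phi/\Delta$ | 1 | 0.770 | 0.576 | 0.282 | 0.098 | 0.011 | 0 |

At Landauer's budget, a demon gains at most about 23% of the available log-likelihood. For Gaussian data, the sampler of Appendix D at speed $a$ releases $a+5+4/a$ units of heat per nat. This equals 10 at the usual speed and 9 at $a=2$, and it diverges in the quasi-static limit.

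## 5 Conclusion

Treating the sampler as a physical demon leads to exact limits on its heat and likelihood.

**Thermodynamic Computing.** At high resolution, approaching Landauer's limit with overdamped forces requires stiffness that grows with the resolution. Longer runs and better networks cannot substitute for it.

**Scope.** The results concern forces acting against friction at a prescribed noise level. They do not cover inertia or state-dependent mobility, such as trapdoors. The attaining devices use ideal instantaneous memory updates and a free clock. Charging for these can only raise the cost.

**Remaining Question.** The demon of Theorem 1(b) uses non-uniform forces that couple the samples. We have not determined the exact likelihood curve for arbitrary data when only uniform forces are available, although (4) applies there.

## References

1. J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan, S. Ganguli. Deep unsupervised learning using nonequilibrium thermodynamics. ICML, 2015.
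2. Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
3. P. J. Coles et al. Thermodynamic AI and the fluctuation frontier. 2023.
4. A. Premkumar. Neural entropy. 2025.
5. N. X. Kodama, M. Hinczewski. Thermodynamic performance limits for score-based diffusion models. arXiv:2510.06174.
6. U. Seifert. Stochastic thermodynamics, fluctuation theorems and molecular machines. Rep. Prog. Phys. 75, 126001, 2012.
7. T. Sagawa, M. Ueda. Generalized Jarzynski equality under nonequilibrium feedback control. Phys. Rev. Lett. 104, 090602, 2010.
8. J. M. Horowitz, M. Esposito. Thermodynamics with continuous information flow. Phys. Rev. X 4, 031015, 2014.
9. J. Ehrich, S. Still, D. A. Sivak. Energetic cost of feedback control. Phys. Rev. Research 5, 023080, 2023.
10. E. Aurell et al. Refined second law of thermodynamics for fast random processes. J. Stat. Phys. 147, 2012.
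11. K. Ikeda, T. Uda, D. Okanohara, S. Ito. Speed-accuracy relations for diffusion models. Phys. Rev. X 15, 2025.
12. A. Rolandi et al. Energy-time-accuracy tradeoffs in thermodynamic computing. arXiv:2601.04358.
13. L. Granger, L. Dinis, J. M. Horowitz, J. M. R. Parrondo. Reversible feedback confinement. arXiv:1609.06461.
14. B. B. Machta. Dissipation bound for thermodynamic control. Phys. Rev. Lett. 115, 260603, 2015.
15. A. Dechant, J. Hüpfl, S. Kobayashi, S. Ito, S. Rotter. Precision and cost of feedback cooling. arXiv:2508.12875.
16. M. P. Leighton, J. M. Betancourt, T. Emonet, B. B. Machta, M. C. Abbott. Passive entropy rate bounds the information required for feedback control. arXiv:2607.16639.
17. C.-W. Huang, J. H. Lim, A. Courville. A variational perspective on diffusion-based generative models and score matching. NeurIPS, 2021.
18. L. Theis, A. van den Oord, M. Bethge. A note on the evaluation of generative models. ICLR, 2016.
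19. L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math. 97, 1975.
20. H. Föllmer. Time reversal on Wiener space. Lecture Notes in Math. 1158, 1986.
21. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
22. A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. Inform. Control 2, 1959.

## Appendix A. Entropy Rates under Feedback

### A.1 Score decomposition

For a joint density $P(x,m)=P(x)P(m|x)$, write
$$s=\nabla\log P(x),\qquad\eta=\nabla\log P(m|x),\qquad J=\mathbb E\|s\|^2,\qquad F=\mathbb E\|\eta\|^2 .$$
Normalization of $P(\cdot|x)$ and Stein's identity give, for a vector field $V(x,m)$,
$$\mathbb E[s\cdot\eta]=0,\qquad\mathbb E[\nabla\cdot V]=-\mathbb E[V\cdot(s+\eta)].\tag{9}$$

### A.2 Entropy balance

We use two standard facts. First, a diffusion with Lipschitz drift and finite initial entropy and second moment keeps both finite, and its Fisher information is integrable in time [20]. Second, if such a family of densities $\rho$ solves a continuity equation with square-integrable velocity $v$, its entropy is absolutely continuous with derivative $-\mathbb E[v\cdot\nabla\log\rho]$ [21, Ch. 10].

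Let $P$ be the current law of $(x,m)$, and put $v=u-s-\eta$. Between updates, each $P(\cdot,m)$ moves with velocity $v$, and the marginal of $x$ moves with velocity $\mathbb E[v|x]$. Let $S$ be the marginal entropy. Then
$$r:=-\dot S=\mathbb E[v\cdot s],\qquad\dot S_{\rm joint}=-\mathbb E[v\cdot(s+\eta)].$$
The mean heat grows at rate $\mathbb E[\|u\|^2+\nabla\cdot u]=\mathbb E[u\cdot v]$. Hence the total entropy production $S^i=\mathbb EQ_\tau+S_{\rm joint}-S_1$ satisfies
$$\dot S^i=\mathbb E\|v\|^2 .$$

At an update, $S$ is unchanged. By (2), the negative part of $h$ is integrable, and we may assume $\mathbb Eh<\infty$. If $P'$ is the law after the update, Jensen's inequality and (2) show that the jump of $S^i$ is
$$-\mathbb E\log\frac{e^{-h}P'(x,m')}{P(x,m)}\ \ge\ -\log\sum_{m'}\int P'(x,m')\,dx=0 .$$
The memory ends blank, so $\mathbb EQ=S_1-S(q)+S^i(T)$.

### A.3 Proof of Theorem 3

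Let $\bar v=u+s+\eta$. By (9),
$$\mathbb E\|\bar v\|^2=\mathbb E\|v\|^2-4\,\mathbb E[\nabla\cdot u]\le\dot S^i+4\kappa d,\qquad\mathbb E[\bar v\cdot s]=r+2J .$$
Cauchy–Schwarz gives
$$\dot S^i\ \ge\ \frac{(r+2J)^2}{J}-4\kappa d=\frac{r^2}J+4r+4(J-\kappa d).\tag{10}$$
For $\kappa=0$ the right side is at least $8r$. Integrating proves (6).

For $\kappa>0$, Stam's inequality $J\ge2\pi e\,d\,e^{-2S/d}$ [22] gives $\kappa d\le\epsilon(S)J$, where $\epsilon(S)=e^{2(S-S_\kappa)/d}$. If $S<S_\kappa$ and $r\ge0$, then (10) yields
$$\dot S^i\ge4r\big(1+\sqrt{1-\epsilon}\big)\ge(8-4\epsilon)r .$$
Since also $\dot S^i\ge0$, at almost every time
$$\dot S^i\ge-\omega(S)\dot S,\qquad\omega(S)=(8-4\epsilon(S))\,\mathbf 1\{S<S_\kappa\}.$$
Thus $S^i(T)\ge\int_{S(q)}^{S_1}\omega\,dS$. Because $\int_{-\infty}^{S_\kappa}4\epsilon\,dS=2d$, this proves (7) when $S(q)\le S_1$. When $S(q)>S_1$, (7) follows from $S^i(T)\ge0$. ∎

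## Appendix B. Lower Bound for Negative Log-Likelihood

### B.1 The heat-weighted density

We first work in a periodic box. Put $y=\sin^2\alpha$, $z=\sin^2\beta$ and $c=\cos2\alpha=1-2y$. Define $\rho_m(x,\tau)$ by
$$\int\varphi\,\rho_m\,dx=\mathbb E\big[\varphi(x_\tau)\,\mathbf 1\{\text{memory}=m\}\,e^{-yQ_\tau-zC_\tau}\big].$$
With $\mu=1/\cos^2\alpha$ and $\Lambda=1/\cos^2\theta$, set
$$R(x)=\Big(\sum_m\rho_m(x)^\mu\Big)^{1/\mu}.$$
We show that $\|R\|_{L^\Lambda}$ never increases.

### B.2 Memory updates

At an update, $\rho'_{m'}=\sum_m\rho_m\,\mathbb E[e^{-yh}\mathbf 1_{m'}\mid m,x]$. Since $1/\mu+y=1$, Hölder's inequality gives
$$\rho'_{m'}\le\Big(\sum_m\rho_m^\mu\Pr(m'|m,x)\Big)^{1/\mu}\Big(\sum_m\mathbb E[e^{-h}\mathbf 1_{m'}\mid m,x]\Big)^{y}.$$
The last factor is at most one by (2). Raising to the power $\mu$ and summing over $m'$ gives $R'\le R$ pointwise.

### B.3 Feedback intervals

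Here $dQ=(\|u\|^2+\nabla\cdot u)\,d\tau+\sqrt2\,u\cdot dw$. Itô's formula, with $y(1-y)=\frac14\sin^22\alpha$, gives
$$\partial_\tau\rho_m=\nabla^2\rho_m-c\,\nabla\cdot(u\rho_m)-\tfrac14\sin^22\alpha\,\|u\|^2\rho_m+(z-y)(\nabla\cdot u)\rho_m .$$
The initial data are bounded. Each $\rho_m$ is therefore continuous in $L^\Lambda$ on the closed interval. In its interior, $\rho_m$ is either identically zero or smooth and positive. We discard the zero components.

Apply the notation of A.1 to the auxiliary law
$$P(x)=\frac{R^\Lambda}{\int R^\Lambda},\qquad P(m|x)=\frac{\rho_m^\mu}{R^\mu}.$$
Then
$$V:=\nabla\log\rho_m=s\cos^2\theta+\eta\cos^2\alpha .$$
With expectations under this law,
$$\frac d{d\tau}\log\|R\|_{L^\Lambda}=\mathbb E[\partial_\tau\log\rho_m]=\mathbb E\Big[\nabla\cdot V+\|V\|^2-c\,u\cdot V+(z-y-c)\nabla\cdot u-\tfrac14\sin^22\alpha\,\|u\|^2\Big].$$
By (9), the first two terms contribute
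$$-\tfrac14J\sin^22\theta-\tfrac14F\sin^22\alpha .$$
The next two contribute
$$(c\sin^2\theta+y-z)\,\mathbb E[u\cdot s]+(cy+y-z)\,\mathbb E[u\cdot\eta].$$
Since $z-y=\sin\theta\sin(\theta-2\alpha)$, the first coefficient equals $\frac12\sin2\theta\sin2\alpha$. The second equals $\frac12\gamma\sin^22\alpha$, where
$$\gamma=1-\frac{2\sin^2\beta}{\sin^22\alpha}.$$
The hypotheses give $\beta\le\min(2\alpha,\pi-2\alpha)$, so $|\gamma|\le1$. Completing the square,
$$\frac d{d\tau}\log\|R\|_{L^\Lambda}=-\tfrac14\,\mathbb E\big\|(u-\gamma\eta)\sin2\alpha-s\sin2\theta\big\|^2-\tfrac14(1-\gamma^2)F\sin^22\alpha\ \le\ 0.\tag{11}$$

### B.4 Proof of Theorem 2

Initially $R=p_{\rm pr}$. At the end there is a single component $\rho$, so $\|\rho\|_{L^\Lambda}\le\|p_{\rm pr}\|_{L^\Lambda}$. Hölder's inequality gives $\int\rho f^{\sin^2\theta}\le\|\rho\|_{L^\Lambda}$, which proves (5) in a box.

On $\mathbb R^d$, restrict $p_{\rm pr}$ and $f$ to a cube, cut the forces off smoothly outside it, and embed it in a larger periodic box. The argument above applies equally to sub-probability densities. Runs that stay in the cube are unchanged, so (5) holds for the expectation restricted to them. Let the cube grow and apply monotone convergence. ∎

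### B.5 Proof of Theorem 1(a)

Here $C=0$. Take $f=p_0$, $\beta=2\alpha$ and $\chi=\sin^23\alpha$. Since $\|p_{\rm pr}\|_{L^\Lambda}\le(\sup p_{\rm pr})^\chi$, inequality (5) gives
$$\int q_B\,p_0^\chi\le e^{B\sin^2\alpha}(\sup p_{\rm pr})^\chi .$$
By Jensen's inequality under $p_0$, the logarithm of the left side is at least $-\mathrm{NLL}_B+(1-\chi)S_0$. For the uniform prior, $-\log\sup p_{\rm pr}=S_1$. Hence
$$\mathrm{NLL}_B-S_0\ \ge\ \Delta\sin^23\alpha-B\sin^2\alpha,\qquad0\le\alpha\le\pi/6,\tag{12}$$
with the endpoints obtained by continuity. For a Gaussian prior, $-\log\sup p_{\rm pr}=S_1-d/2$, which gives the stated replacement.

Write $a=2\cos2\alpha\in[1,2]$. Then $\sin^2\alpha=(2-a)/4$ and $\sin^23\alpha=(2-a)(1+a)^2/4$. For $B\le9\Delta$, choose $a$ so that $B=3(a^2-1)\Delta$. The right side of (12) becomes
$$\tfrac12(2-a)^2(1+a)\,\Delta=\Phi(\Delta,B).\tag{13}$$
For $B>9\Delta$, take $a=2$. ∎

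## Appendix C. An Optimal Maxwell's Demon

We prove Theorem 1(b). For $B=0$, the idle demon attains $S_1=S_0+\Phi$. Otherwise take $a\in(1,2]$ as in B.5 and set $\lambda=a^2-1$, so that $3\lambda\Delta\le B$. We build a reference process that ends exactly at $p_0$, and then a demon that follows it at a controlled cost in relative entropy.

### C.1 Reference process

Fix $0<t_0<t_1$ and put $\Delta'=S(p_{t_1})-S(p_{t_0})$. Heat flow does not annihilate a Fourier coefficient in finite time. Thus $J_t>0$ and $\Delta'<\Delta$. Monotonicity and upper semicontinuity of entropy give $S(p_{t_0})\to S_0$ as $t_0\to0$, and $p_{t_1}$ converges uniformly to the prior as $t_1\to\infty$. In this limit $\Delta'\to\Delta$.

Write $p,s,J$ for the forward quantities at $t=t_1-a\tau$, where $0\le\tau\le(t_1-t_0)/a$. Then $\int aJ\,d\tau=\Delta'$. Divide this range into $n$ steps of equal length. Constants below may depend on $p_0,a,t_0,t_1$, but not on $n$.

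At step $k$, resample one bit from
$$K_k(\pm|x)=\tfrac12\big(1\pm c_k\sin(\zeta x^{(1)})\big),$$
where $x^{(1)}$ is the first coordinate and $\zeta$ is a frequency of the box. Let $\eta=\nabla\log K_k$. The density $p$ is bounded below. For one sufficiently large $\zeta$, continuity therefore provides $c_k\in[0,\frac12]$ such that $\mathbb E\|\eta\|^2=\lambda J$ at $\tau_k$.

On step $k$, define
$$j_m=a\,(K_k\nabla p-p\nabla K_k),\qquad P_m(\tau)=p(\tau_k)K_k-\int_{\tau_k}^\tau\nabla\cdot j_m\,d\tau' .$$
Since $\sum_mj_m=a\nabla p$, we have $\sum_mP_m=p$ exactly. Also $P_m=pK_k+O(1/n)$ in $C^1$, so $P_m>0$ for large $n$. The diffusion with drift
$$b=\frac{j_m+\nabla P_m}{P_m}=(1+a)s+(1-a)\eta+O(1/n)$$
has joint density $P_m$ and current $j_m$. It carries $p_{t_1}$ to $p_{t_0}$.

Finish with one transition $x\to x'$ of density $p_0(x')\,\mathsf h(x,x')/p_{t_0}(x)$, where $\mathsf h$ is the heat kernel at time $t_0$. The final law is $p_0$. Let $\mathbb P$ be the law of $n$ independent copies of this process.

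### C.2 An incompressible force

The equality case of (11) suggests the single-sample field $u=\lambda s-\eta$. Also let $e=-s/J$. By (9),
$$\mathbb E_{\mathbb P}[\nabla\cdot u]=O(1/n),\qquad\mathbb E_{\mathbb P}[\nabla\cdot e]=1 .$$
With subscripts denoting evaluation at a sample, apply to sample $i$ the force
$$U_i=\frac1{n-1}\sum_{l\ne i}\big[u_i\,(\nabla\cdot e)_l-e_i\,(\nabla\cdot u)_l\big].$$
Its total divergence $\sum_i\nabla_i\cdot U_i$ vanishes identically, by antisymmetry in $i$ and $l$. The two averages over $l$ involve bounded independent terms and do not depend on $x_i$. Consequently,
$$U_i-u_i\quad\text{and}\quad\nabla_i\cdot(U_i-u_i)\quad\text{are }O(n^{-1/2})\text{ in }L^2(\mathbb P).\tag{14}$$

The demon starts from the uniform prior, resamples the bits with the kernels $K_k$, and applies $U$. It then clears its memory and applies no force for time $t_0$. Let $\mathbb D$ be its law, recording only the endpoint of that last stage.

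### C.3 Relative entropy and heat

The initial laws contribute $n[S_1-S(p_{t_1})]$ to $\mathrm{KL}(\mathbb P\|\mathbb D)$. The last stage contributes $n[S(p_{t_0})-S_0]$, and the updates contribute nothing. By Girsanov's theorem, the feedback intervals contribute $\frac14\sum_i\int\mathbb E_{\mathbb P}\|b_i-U_i\|^2d\tau$.

Now $b-u=(2-a)[(1+a)s+\eta]+O(1/n)$, and $(1+a)^2+\lambda=2a(1+a)$. Using (14),
$$\tfrac1n\mathrm{KL}(\mathbb P\|\mathbb D)\ \to\ \Delta-\Delta'+\tfrac12(2-a)^2(1+a)\Delta' .\tag{15}$$

By (3), the demon's heat is the path functional $Q=\sum_i\int(U_i-\eta_i)\circ dx_i$. By (14), replacing $U_i$ with $u_i$ changes it by $O(\sqrt n)$ in $L^1(\mathbb P)$. The resulting summands are independent, with bounded variance and mean
$$\int\sum_m\int(u-\eta)\cdot j_m\,dx\,d\tau=a\int\mathbb E[(\lambda s-2\eta)\cdot(s-\eta)]\,d\tau+O(1/n)=3\lambda\Delta'+O(1/n).$$
Since $3\lambda\Delta'<B$, the event $\mathcal G=\{Q\le nB\}$ satisfies $\mathbb P(\mathcal G)\to1$.

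### C.4 From paths to likelihood

Write $\bar p=p_0^{\otimes n}$ and $\psi(x)=\mathbb P(\mathcal G\mid x_T=x)$. Apply data processing to the map that returns $x_T$ on $\mathcal G$ and a failure symbol otherwise. Since $t\log t\ge-1/e$,
$$\int\psi\,\bar p\log\frac{\bar p}{q_{nB}}\le\mathrm{KL}(\mathbb P\|\mathbb D)+\frac2e .$$

Modify the demon to toss a fair coin at the start and stay idle on tails. Drawing and clearing the coin release heats $-\log2$ and $\log2$, which cancel and are consistent with (2). The new within-budget density is $\frac12q_{nB}+\frac12p_{\rm pr}^{\otimes n}$. Its NLL satisfies
$$\mathrm{NLL}_{nB}-nS_0\le\log2+\mathrm{KL}(\mathbb P\|\mathbb D)+\frac2e+\mathbb E_{\mathbb P}\Big[\mathbf 1_{\mathcal G^c}\sum_i\log\frac{p_0}{p_{\rm pr}}(x_{i,T})\Big].$$
The last term is $o(n)$, by the $L^1$ law of large numbers and $\mathbb P(\mathcal G^c)\to0$. Divide by $n$, use (15), and then let $\Delta'\to\Delta$. By (13), the limit superior of the optimal NLL per sample is at most $S_0+\Phi(\Delta,B)$. Part (a) gives the matching lower bound, since $\Phi(n\Delta,nB)=n\Phi(\Delta,B)$. ∎

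## Appendix D. Gaussian and Manifold Data

Entropy is upper semicontinuous under $W_2$ convergence. Theorem 3 therefore gives $Q_*(0)\ge9\Delta$. For fixed prior and $\kappa$, it also gives $Q_*(\kappa)\ge9\Delta-O(1)$. We now construct the matching samplers.

### D.1 A sampler with noisy score readings

In both cases of Theorem 4, the prior is $p_{t_1}$ for some $t_1$. All spatial derivatives of $s_t$ of order at least one are bounded on $[0,t_1]$. Put $H_t=\nabla s_t$. Let $G_t(x)$ be a smooth, uniformly positive-definite matrix field, bounded together with its derivatives.

With $\delta=t_1/(aN)$, $t=t_1-ak\delta$ and $b=(1+a)s_t$, iterate
$$m_k\sim K_k(\cdot|x_k)=\mathcal N\big(b(x_k),\,(1+a)G_t(x_k)\big),\qquad x_{k+1}=x_k+\delta m_k+\sqrt{2\delta}\,\xi_k,$$
where the $\xi_k$ are independent standard Gaussians. The force during step $k$ is the constant vector $m_k$. This is the Euler scheme for (1), perturbed by a martingale of variance $O(\delta)$. By Gronwall's inequality, it converges to (1) in $L^2$, with moments of every order bounded uniformly in $N$.

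Let $\ell=\log K_k$. By (3), step $k$ contributes heat
$$m_k\cdot(x_{k+1}-x_k)+\ell(m_k|x_k)-\ell(m_k|x_{k+1}).$$
The derivatives of $\ell$ grow polynomially. Taylor expansion therefore gives the mean
$$\delta\,\mathbb E\big[\|m\|^2-m\cdot\nabla\ell-\nabla^2\ell\big]+O(\delta^{3/2}).$$
Differentiating $\int mK\,dm=b$ and $\int K\,dm=1$ in $x$ gives $\mathbb E[m\cdot\nabla\ell\mid x]=\nabla\cdot b$ and
$$-\mathbb E[\nabla^2\ell\mid x]=\mathbb E[\|\nabla\ell\|^2\mid x]=(1+a)\operatorname{tr}(HG^{-1}H)+\tfrac12\sum_i\operatorname{tr}\big[(G^{-1}\partial_iG)^2\big].$$
Under $p_t$, we have $\mathbb E[\|b\|^2-\nabla\cdot b]=(1+a)(2+a)J_t$. Hence
$$\mathbb EQ\ \to\ \frac1a\int_0^{t_1}\Big\{(1+a)(2+a)J_t+(1+a)\,\mathbb E\operatorname{tr}(G+HG^{-1}H)+\tfrac12\sum_i\mathbb E\operatorname{tr}\big[(G^{-1}\partial_iG)^2\big]\Big\}dt .\tag{16}$$

### D.2 Finite memory

Fix $N$ and partition $[-L,L]^d$ into cubes of side $1/L$, with $L$ an integer. Store only the cube containing $m_k$, and apply its centre as the force. Outside $[-L,L]^d$, store a single overflow symbol and apply no force. The resampling kernels are now the Gaussian probabilities of these cells.

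Use the same underlying Gaussian variables for every $L$. As $L\to\infty$, the states and the log-ratios in (3) converge almost surely to those of D.1.

Each log-ratio is at most a constant times $1+\|m_k\|^2+\|x_k\|^2+\|x_{k+1}\|^2$. For a cube, this follows by bounding the ratio of probabilities by the supremum of the density ratio. For overflow, it follows from
$$-\log K_k(\text{overflow}\mid x)=O(1+L^2+\|x\|^2)$$
and $L\le\|m_k\|$. All states and forces are bounded linearly in $\|x_0\|$ and the Gaussian variables, uniformly in $L$. Dominated convergence gives convergence of the output in $W_2$. The reverse Fatou lemma shows that the limiting mean heat is no larger than in D.1. Thus (16) is an upper bound on $Q_*(0)$.

### D.3 Gaussian data

Here $H_t$ is constant in $x$ and negative definite, with $-\operatorname{tr}H_t=J_t$. Taking $G=-H$ in (16) gives
$$\frac{(1+a)(4+a)}a\,\Delta=\Big(a+5+\frac4a\Big)\Delta .$$
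At $a=2$ this equals $9\Delta$, which proves Theorem 4(a). ∎

### D.4 Data near a manifold

Let $\varsigma^2=\sigma^2+2t$, so that $p_t$ is the law of $x=Z+\varsigma\xi$ with $Z\sim\nu$ and $\xi$ standard Gaussian. Let $\Pi(x)$ be a smooth, compactly supported, positive-semidefinite matrix field that equals the normal projector on the manifold. We claim that
$$\mathbb E\|\varsigma^2H(x)+\Pi(x)\|^2\to0\qquad\text{as }\varsigma\to0.\tag{17}$$

Differentiating the Gaussian convolution gives $\varsigma^2H=-I+\operatorname{Cov}(\xi\mid x)$. Fix $Z_0$ on the manifold and $\xi_0\in\mathbb R^d$. Given $x=Z_0+\varsigma\xi_0$, the posterior of $Y=(Z-Z_0)/\varsigma$ is proportional to
$$e^{-\|\xi_0-Y\|^2/2}\,\nu_\varsigma(dY),\qquad\nu_\varsigma(A)=\varsigma^{-d'}\nu(Z_0+\varsigma A).$$
The measures $\nu_\varsigma$ converge vaguely to a positive multiple of Lebesgue measure on the tangent space. Uniformly in $\varsigma$, they give mass $O(L^{d'})$ to balls of radius $L$. The posterior covariance therefore converges to the tangent projector $I-\Pi(Z_0)$. The bound $\|\operatorname{Cov}(\xi\mid x)\|\le\mathbb E[\|\xi\|^2\mid x]$ gives uniformly bounded moments of every order, and (17) follows.

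Take $a=2$ and $G=\varsigma^{-2}(\Pi+\epsilon I)$ with $\epsilon>0$. Put $D=d-d'$. By (17),
$$\varsigma^2J_t=-\varsigma^2\,\mathbb E\operatorname{tr}H\to D,\qquad\varsigma^2\,\mathbb E\operatorname{tr}(G+HG^{-1}H)\to D+\epsilon d+\frac D{1+\epsilon}.$$
The last term in the integrand of (16) is bounded independently of $\varsigma$. Integrating with $dt=\varsigma\,d\varsigma$ over $[\sigma,\sigma_1]$ gives
$$\Delta=(D+o(1))\log\frac1\sigma,\qquad Q_*(\kappa)\le Q_*(0)\le\Big(9D+\frac32\epsilon d+o(1)\Big)\log\frac1\sigma .$$
Since $\epsilon$ is arbitrary, this bound and $Q_*(\kappa)\ge9\Delta-O(1)$ prove Theorem 4(b). ∎
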